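# Tight Lower Bounds for Nonsmooth Frank-Wolfe with Uniform Affine Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

Frank-Wolfe (FW) methods handle nonsmooth low-rank problems by replacing the gradient with the slope of a local approximation, and they reach accuracy $\epsilon$ in $O(\epsilon^{-2})$ iterations. The known lower bounds of this order need a dimension that grows with $1/\epsilon$. They leave open whether better neighborhood radii and step sizes give a faster rate on problems of a given size.

We settle this question for the uniform affine approximation method of Cheung and Li. On the $m\times n$ trace norm ball of radius $\delta$, with separable objectives whose components are $L$-Lipschitz, its worst-case complexity is $\Theta(mnL^2\delta^2/\epsilon^2)$ for all $m,n\ge5$. The lower bound holds even if every radius and step size is chosen with knowledge of the solution. On each fixed problem the best tuning needs only $o(\epsilon^{-2})$ iterations, but this gain can be arbitrarily small on $5\times5$ matrices. The $5\times5$ lower bounds also apply to the standard smoothed FW methods.

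## 1 Introduction

Many matrix estimation tasks can be written as
$$\min_{X\in\mathbb R^{m\times n}} f(X)=\sum_{i,j}f_{ij}(X_{ij})\quad\text{s.t.}\quad\|X\|_{\rm tr}\le\delta, \tag{1}$$
where the components $f_{ij}$ are convex but have kinks, for instance from an $\ell_1$ penalty.

For such problems, Cheung and Li [2017] proposed Frank-Wolfe with Uniform Approximations (FWUA). Each iteration finds the best uniform affine approximation of $f$ on a box of radius $\tau$ around the iterate, and moves toward a rank-one minimizer of that approximation. They argue that the radius should follow the step size, and they report better solutions than with other smoothing schedules. Their convergence proof, however, freezes the radius at a value of order $\epsilon$ and gives a bound of order $\epsilon^{-2}$.

This raises the question of how much any coupling of radii and step sizes can achieve. We answer it by bounding the best run of the algorithm over all parameter sequences at once.

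- The worst-case complexity is $\Theta(mnL^2\delta^2/\epsilon^2)$, and a constant radius attains it (Theorem 4.1).
- One fixed $5\times5$ problem needs $\epsilon^{-2+o(1)}$ iterations. No prescribed bound of order $o(\epsilon^{-2})$ holds for all fixed $5\times5$ problems (Theorem 4.2).
- Each fixed problem nevertheless admits a tuning with $o(\epsilon^{-2})$ iterations (Theorem 4.3).
- If the radius stays proportional to the step size $2/(k+2)$, the method can fail to converge (Theorem 4.4).

All proofs are in the supplementary material.

## 2 Background

### 2.1 Frank-Wolfe with Uniform Approximations

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $E_{ij}$ for the matrix units and $P_\Omega$ for the map that zeroes all entries outside $\Omega$.

Let $f$ be separable with convex components $f_{ij}:\mathbb R\to\mathbb R$. Its best uniform affine approximation on the box $\{Y:\|Y-X\|_\infty\le\tau\}$ is found entry by entry, and has slope
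$$\xi(X,\tau)_{ij}=\frac{f_{ij}(X_{ij}+\tau)-f_{ij}(X_{ij}-\tau)}{2\tau}$$
[Cheung and Li, 2017]. On a compact convex set $\mathcal D$, FWUA iterates
$$S^{(k)}\in\arg\min_{S\in\mathcal D}\langle\xi(X^{(k)},\tau^{(k)}),S\rangle,\qquad X^{(k+1)}=(1-\alpha^{(k)})X^{(k)}+\alpha^{(k)}S^{(k)}. \tag{2}$$
Its convergence was proved under the following assumption.

**Assumption 2.1.** Each $f_{ij}$ is convex and $L$-Lipschitz, has finitely many kinks, and is twice differentiable elsewhere.

We recall the upper bound in the form we need. Let $f_\tau(X)$ be the average of $f$ over the box, and let $d=mn$. For convex $L$-Lipschitz components, $f_\tau$ is convex, and
$$\nabla f_\tau=\xi(\cdot,\tau)\ \text{ is }(L/\tau)\text{-Lipschitz},\qquad f\le f_\tau\le f+dL\tau/2. \tag{3}$$
On a convex function with $\ell$-Lipschitz gradient, FW with $\alpha^{(k)}=2/(k+2)$ has error at most $2\ell D^2/(K+1)$ after $K\ge1$ steps, where $D$ is the Euclidean diameter of $\mathcal D$ [Lan, 2013, Theorem 3]. The constant radius $\tau=\epsilon/(dL)$ therefore gives accuracy $\epsilon$ after
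$$\lceil4dL^2D^2/\epsilon^2\rceil \tag{4}$$
iterations.

### 2.2 Existing Work

Smoothing is combined with FW in [Lan, 2013], in the SCCG method of [Pierucci *et al.*, 2014], in the HCGS method of [Argyriou *et al.*, 2014], and in the homotopy method of [Yurtsever *et al.*, 2018]. All have guarantees of order $\epsilon^{-2}$.

The closest lower bound is in [Lan, 2013], which builds on the sparsity argument of [Jaggi, 2013]. For $G$-Lipschitz objectives in dimension $d$, any method that combines outputs of a linear oracle needs $\Omega(\min\{d,G^2D^2/\epsilon^2\})$ calls. A strongly convex version appears in [Garber, 2026]. These bounds cover more algorithms than ours, but they stop at $d$ iterations. In fixed dimension a bound of order $\epsilon^{-2}$ must be specific to a family of algorithms, because the ellipsoid method needs a number of oracle calls polynomial in $\log(1/\epsilon)$ [Grötschel *et al.*, 1988].

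Bounds of that kind are known for smooth objectives. Canon and Cullum [1968] analyze zigzagging under line search, and Halbey *et al.* [2026] prove an $\Omega(\epsilon^{-1/2})$ bound on a ball for line search and short steps. In the other direction, Pokutta [2026] obtains $o(1/k)$ rates for smooth objectives under geometric conditions. We know of no earlier lower bound of order $\epsilon^{-2}$ for smoothed FW in fixed dimension that allows the parameters to be tuned.

### 2.3 Allowing the best possible tuning

To cover all parameter rules at once, we minimize over runs.

**Definition 2.2.** A **run** is any sequence satisfying (2) with $\tau^{(k)}>0$, $\alpha^{(k)}\in[0,1]$, and $S^{(k)}$ an extreme point of $\mathcal D$. On the trace norm ball, runs start at $X^{(0)}=0$. The **tuned complexity** $N_f(\epsilon)$ is the least $K$ such that some run has $f(X^{(K)})-\min_{\mathcal D}f\le\epsilon$.

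On the trace norm ball, the extreme point condition says that $S^{(k)}$ comes from one leading singular pair, as it does in practice. A lower bound on $N_f$ holds for line search, for adaptive and randomized rules, and for the most favorable choice among tied singular pairs.

## 3 A Hard Problem on $5\times5$ Matrices

### 3.1 The Objective

Let $\mathcal D$ be the unit trace norm ball in $\mathbb R^{5\times5}$, and put
$$H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\Pi=\frac12\begin{pmatrix}I_2&H&0\\H&I_2&0\\0&0&0\end{pmatrix},\qquad X^*=\frac\Pi2 .$$
Then $\Pi$ is the orthogonal projector onto the plane $\mathcal P=\{(z,Hz,0):z\in\mathbb R^2\}$. Up to scale, its nonzero block is the Gram matrix of the four planar vectors that attain Tsirelson's bound [Tsirelson, 1980]. The matrix $X^*$ has rank two and trace one, and it vanishes on
$$\Omega=\{(1,2),(2,1),(3,4),(4,3),(5,5)\}.$$

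**Definition 3.1.** A function $\psi:\mathbb R\to\mathbb R$ is **admissible** if it is even and $C^2$, $\psi(0)=0$, $\psi(s)>0$ for $s\ne0$, and $0\le\psi''\le1/200$. For such $\psi$, let
$$f_\psi(X)=2(1-\operatorname{tr}X)-\tfrac12X_{55}+\sum_{i,j}\psi(X_{ij}-X^*_{ij})+\|P_\Omega X\|_1 .$$

This is a smooth separable loss plus an $\ell_1$ penalty on five entries. For $\psi(s)=\gamma s^2$ it equals, up to a constant,
$$\gamma\|X-Y\|^2+\|P_\Omega X\|_1,\qquad Y=X^*+\gamma^{-1}\big(I+\tfrac14E_{55}\big). \tag{5}$$
Up to scale, (5) is the sparse covariance objective of Cheung and Li with the penalty restricted to $\Omega$.

Since $\operatorname{tr}X\le1$ on $\mathcal D$, every $X\in\mathcal D$ satisfies
$$f_\psi(X)\ge|X_{12}|+|X_{21}|+|X_{34}|+|X_{43}|+\tfrac12|X_{55}|+\sum_{i,j}\psi(X_{ij}-X^*_{ij}). \tag{6}$$
Hence $X^*$ is the unique minimizer, and the minimum is $0$.

### 3.2 Good and Bad Steps

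In every run on $f_\psi$, the oracle returns matrices $xx^\top$ with $\|x\|=1$ (Lemma A.1). Call a step **good** if $\operatorname{dist}(x,\mathcal P)\le1/20$, and **bad** otherwise. An accurate iterate must receive almost all of its weight from good steps.

We track the vector $u(X)=(X_{12},X_{34})$. The oracle output at a good step always has $\|u(xx^\top)\|\ge1/5$. Yet a good step is possible only if $\|u(X)\|=O(r\tau)$, where $r$ is the size of the slope contributed by $\psi$. Consecutive good steps must therefore be short, unless the radius is large.

The fifth coordinate excludes large radii. A good step also requires $\tau\le4X_{55}$, and $X_{55}$ is charged by the objective and cannot be cancelled by later steps. Together these facts give the bound behind our complexity results.

**Theorem 3.2.** Let $a=34000$, let $\psi$ be admissible, and let $0<t\le1/a$ and $0<\epsilon\le\psi(t)$. Then
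$$N_{f_\psi}(\epsilon)\ge\frac{t}{4\,\epsilon\,\psi'(at)} .$$

For example, take $t=1/a$ and $\gamma=a^2\epsilon\le1/400$. Problem (5) then needs at least $1/(8a^3\epsilon^2)$ iterations, while its Lipschitz constant on $\mathcal D$ is bounded by an absolute constant.

## 4 FWUA and its Complexity

Replacing each entry by a constant block gives the exact dependence on all parameters.

**Theorem 4.1.** There is an absolute constant $c>0$ such that for all $m,n\ge5$, $L,\delta>0$ and $0<\epsilon\le c\sqrt{mn}\,L\delta$,
$$c\,\frac{mnL^2\delta^2}{\epsilon^2}\ \le\ \sup_fN_f(\epsilon)\ \le\ 17\,\frac{mnL^2\delta^2}{\epsilon^2},$$
where the supremum is over problems (1) that satisfy Assumption 2.1.

By comparison, an argument based only on the rank of the iterates cannot prove a bound above $\min\{m,n\}$.

### 4.1 Fixed Problems

The hard objective in Theorem 4.1 depends on $\epsilon$. Taking $\psi$ very flat at the origin gives a single problem that stays hard as $\epsilon\to0$.

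**Theorem 4.2.** Consider the $5\times5$ unit trace norm ball and objectives $f_\psi$ that satisfy Assumption 2.1.

(a) There are such an objective $f$ and a constant $C$ with
$$N_f(\epsilon)\ge\epsilon^{-2}\exp\big(-C\sqrt{\ln(1/\epsilon)}\big)\quad\text{for all small }\epsilon>0.$$

(b) For every function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$, there is such an objective $f$ with $N_f(\epsilon_j)\ge\omega(\epsilon_j)\,\epsilon_j^{-2}$ along a sequence $\epsilon_j\to0$.

The factor $\omega$ cannot be replaced by a positive constant, in any dimension or on any domain.

**Theorem 4.3.** Let $\mathcal D\subset\mathbb R^d$ be compact and convex, and let $f$ be separable with convex components $\mathbb R\to\mathbb R$. For every starting point in $\mathcal D$, $N_f(\epsilon)=o(\epsilon^{-2})$. This remains true if an adversary breaks the ties in (2).

### 4.2 Updating $\tau$ with the Step Size

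On the unit ball, the update rule of Cheung and Li gives $\tau^{(k)}\le4/(k+1)$ until an index of order $1/\epsilon$, at which the radius is frozen. The next result, with $\kappa=4$, shows that convergence fails if the radius is never frozen.

**Theorem 4.4.** Let $\kappa\ge1$, and consider problem (5) with $\gamma=1/(1000\kappa)$. Every run with $\alpha^{(k)}=2/(k+2)$, and with $\tau^{(k)}\le\kappa/(k+1)$ for $k\ge1$, satisfies
$$\|X^{(K)}-X^*\|\ge1/1700\quad\text{for all }K\ge1.$$

### 4.3 Other Smoothings

SCCG, HCGS and the homotopy method use the exact gradient of the loss and smooth only the penalty. Our argument covers them, and it allows the shape of the smoothing to change at every step.

**Corollary 4.5.** In a run on $f_\psi$, replace the slope at step $k$ by the gradient of the smooth part plus $\sum_{(i,j)\in\Omega}\phi_k(X^{(k)}_{ij})E_{ij}$. Here $\phi_k:\mathbb R\to[-1,1]$ is any odd nondecreasing function that is concave on $[0,\infty)$. Then Theorems 3.2 and 4.2 still hold.

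This includes the Huber (Moreau), log-cosh, square-root and Gaussian smoothings of $|\cdot|$.

### 4.4 Discussion

The lower bounds concern the iterates of (2), with one radius shared by all entries. They do not cover rank-drop or fully corrective steps, or methods that store a dual variable, such as [Yurtsever *et al.*, 2019]. The constants are small and have not been optimized, so the results determine the order of the worst case and do not predict running times on typical data.

## 5 Conclusion

No choice of radii and step sizes improves the worst-case order of FWUA, even on $5\times5$ matrices. On a fixed problem, tuning always gains a factor that tends to infinity, but this factor can grow arbitrarily slowly along a sequence of accuracies. A polynomially faster method must change the iteration itself.

---

# Supplementary Material

## Proof of Theorem 3.2

We first describe a single step. Let $X\in\mathcal D$ be symmetric positive semidefinite (PSD), let $\tau>0$, and put $\Delta=X-X^*$. The uniform slope of $|\cdot|$ is $\phi(s)=\max\{-1,\min\{1,s/\tau\}\}$. Hence
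$$-\xi(X,\tau)=2I+A-R,$$
where
$$A=-\phi(X_{12})(E_{12}+E_{21})-\phi(X_{34})(E_{34}+E_{43})+\big(\tfrac12-\phi(X_{55})\big)E_{55},$$
$$R_{ij}=\frac1{2\tau}\int_{-\tau}^{\tau}\psi'(\Delta_{ij}+s)\,ds .$$
Since $\psi'$ is odd and nondecreasing, we have both $|R_{ij}|\le|\Delta_{ij}|\sup\psi''$ and $|R_{ij}|\le\psi'(|\Delta_{ij}|+\tau)$. As $\|\Delta\|\le2$, the number $r=\|R\|$ satisfies
$$r\le2\sup\psi''\le\tfrac1{100},\qquad r\le5\,\psi'(\|\Delta\|_\infty+\tau). \tag{7}$$

**Lemma A.1.** In every run on $f_\psi$, each iterate is symmetric PSD, and each oracle output is $xx^\top$ for a unit leading eigenvector $x$ of $A-R$.

*Proof.* Suppose $X$ is symmetric PSD. Then $A$ and $R$ are symmetric, with spectral norms at most $1$ and $1/100$. So $2I+A-R$ is positive definite, and its leading singular pairs are the pairs $(x,x)$ with $x$ a unit leading eigenvector. The next iterate is again symmetric PSD. Induction from $X^{(0)}=0$ gives the claim. ∎

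**Lemma A.2.** Every unit vector $x$ has $\|u(xx^\top)\|\le1/2$. If $\operatorname{dist}(x,\mathcal P)\le1/20$, then $1/5\le\|u(xx^\top)\|\le3/10$.

*Proof.* The first claim follows from $|x_1x_2|+|x_3x_4|\le1/2$.

A unit vector in $\mathcal P$ has the form $p=(z,Hz,0)/\sqrt2$ with $z=(\cos\theta,\sin\theta)$. Thus $u(pp^\top)=\frac14(\sin2\theta,\cos2\theta)$, which has norm $1/4$. Choose such a $p$ with $\langle x,p\rangle=\|\Pi x\|$. Then
$$\|xx^\top-pp^\top\|^2=2-2\|\Pi x\|^2=2\operatorname{dist}(x,\mathcal P)^2.$$
Every symmetric $B$ has $\|u(B)\|\le\|B\|/\sqrt2$. Hence $\|u(xx^\top)-u(pp^\top)\|\le1/20$. ∎

**Lemma A.3.** If the step taken from $X$ with radius $\tau$ is good, then
$$\tau\le4X_{55}\qquad\text{and}\qquad\|u(X)\|\le20\,r\tau\le80\,rX_{55}.$$

*Proof.* The largest eigenvalue of $A$ is
$$\mu=\max\big\{|\phi(X_{12})|,\ |\phi(X_{34})|,\ \tfrac12-\phi(X_{55})\big\}\ge0 .$$
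Let $xx^\top$ be the oracle output. Since $x$ is a leading eigenvector of $A-R$, we have $x^\top Ax\ge\mu-2r$. On the other hand, $|x_5|\le\operatorname{dist}(x,\mathcal P)\le1/20$, so Lemma A.2 gives
$$x^\top Ax\le\mu\big(2|x_1x_2|+2|x_3x_4|+x_5^2\big)\le\mu\Big(2\sqrt2\cdot\frac3{10}+\frac1{400}\Big)\le\frac67\mu .$$
Therefore $\mu\le14r<1/4$, which implies
$$|\phi(X_{12})|,\ |\phi(X_{34})|\ \le\ 14r\ <\ \tfrac14\ <\ \phi(X_{55}). \tag{8}$$
The last inequality gives $\tau\le4X_{55}$. The first two give $|X_{12}|,|X_{34}|\le14r\tau$, and $14\sqrt2<20$. ∎

Next we record how much each step contributes to the final iterate. For a run of length $K$, put
$$W_k=\prod_{j=k}^{K-1}(1-\alpha^{(j)}),\qquad w_k=\alpha^{(k)}W_{k+1}.$$
Then $W_K=1$, $W_{k+1}=W_k+w_k$, and
$$W_{k+1}X^{(k+1)}=W_kX^{(k)}+w_kS^{(k)}. \tag{9}$$
Write $S^{(k)}=x_kx_k^\top$, and let $b$ be the sum of $w_k$ over the bad steps. Since $\langle\Pi,X^*\rangle=1$ and $X^{(0)}=0$,
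$$\langle\Pi,X^*-X^{(K)}\rangle=W_0+\sum_{k<K}w_k\operatorname{dist}(x_k,\mathcal P)^2\ \ge\ \frac{W_0+b}{400}. \tag{10}$$

*Proof (Theorem 3.2).* Consider a run with $f_\psi(X^{(K)})\le\epsilon$. Put $h=2000t\le1/17$, so that $at=17h$. Note that $\epsilon\le\psi(t)\le t$. Since $\psi$ is strictly increasing on $[0,\infty)$, (6) gives
$$\|u(X^{(K)})\|\le\epsilon/2,\qquad X^{(K)}_{55}\le2\epsilon,\qquad\|X^{(K)}-X^*\|_\infty\le t .$$
As $\|\Pi\|_1=2+2\sqrt2<5$, (10) yields $W_0+b\le h$.

*Step 1: every step has small weight.* Let $U_k=W_k\,u(X^{(k)})$, and let $r_k$ be the value of $r$ at step $k$. By (9), $W_kX^{(k)}_{55}$ is nondecreasing in $k$, so it is at most $2\epsilon$. For each good $k$, Lemma A.3 and (7) then give
$$W_k\tau^{(k)}\le8\epsilon,\qquad\|U_k\|\le160\,r_k\,\epsilon\le2\epsilon. \tag{11}$$
For good $k$, let $k^+$ be the next good index, or $K$ if there is none. By (9),
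$$U_{k^+}-U_k=w_k\,u(S^{(k)})+\sum_{k<j<k^+}w_j\,u(S^{(j)}),$$
and all steps in the sum are bad. Lemma A.2 gives
$$w_k\le5\|U_k\|+5\|U_{k^+}\|+\frac52\sum_{k<j<k^+}w_j. \tag{12}$$
So a good step has weight at most $20\epsilon+\frac52h\le3h$. A bad step has weight at most $h$.

*Step 2: late good steps start with very small $U_k$.* Let $k_0$ be the first index with $W_{k_0}\ge1-8h$. Since $W_0\le h<1-8h$, we have $k_0\ge1$, and Step 1 gives $W_{k_0}<1-5h$. The steps $k\ge k_0$ therefore have total weight above $5h$, and the good ones among them have total weight above $4h$.

Let $k\ge k_0$ be good. Then $W_k>1/2$, so $\tau^{(k)}\le16\epsilon$ by (11). Also, by (9),
$$X^{(K)}-X^{(k)}=\sum_{k\le j<K}w_j\big(S^{(j)}-X^{(k)}\big),$$
whose entries are at most $2(1-W_k)\le16h$ in absolute value. Hence
$$\|X^{(k)}-X^*\|_\infty+\tau^{(k)}\le16h+t+16\epsilon\le17h=at .$$
By (7) and (11), $\|U_k\|\le800\,\epsilon\,\psi'(at)$.

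*Step 3: counting.* Sum (12) over the good $k\ge k_0$. Each good index occurs at most twice on the right, $U_K$ occurs once, and each bad weight occurs at most once. Thus
$$4h\le8000\,K\epsilon\,\psi'(at)+\tfrac52\epsilon+\tfrac52h .$$
Since $\frac52\epsilon\le h/2$, we obtain $h\le8000\,K\epsilon\,\psi'(at)$. Substituting $h=2000t$ proves the theorem. ∎

## Proof of Theorem 4.1

*Proof.* The upper bound follows from (4) with $D=2\delta$, provided $c\le1$.

For the lower bound, let $p=\lfloor m/5\rfloor$ and $q=\lfloor n/5\rfloor$, so that $pq\ge mn/81$. Put
$$\epsilon'=\frac{4\epsilon}{L\delta\sqrt{pq}}\le\frac{36\,\epsilon}{L\delta\sqrt{mn}},\qquad\gamma=3a^2\epsilon',\qquad\psi(s)=\gamma\big(\sqrt{1+s^2}-1\big).$$
If $c$ is small enough, then $\gamma\le1/200$. So $\psi$ is admissible, and the components $f_{ij}$ of $f_\psi$ are $4$-Lipschitz. We have $\psi(1/a)\ge\gamma/(3a^2)=\epsilon'$ and $\psi'\le\gamma$. Theorem 3.2 with $t=1/a$ gives
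$$N_{f_\psi}(\epsilon')\ge\frac1{12a^3\epsilon'^2}. \tag{13}$$

Choose five disjoint groups of $p$ rows and five disjoint groups of $q$ columns. Let the columns of $Q_1\in\mathbb R^{m\times5}$ and $Q_2\in\mathbb R^{n\times5}$ be their normalized indicator vectors. Put $\mathcal E(X)=\delta Q_1XQ_2^\top$. Each entry of $\mathcal E(X)$ in block $(i,j)$ equals $\theta X_{ij}$, where $\theta=\delta/\sqrt{pq}$.

Define $\tilde f$ on $\mathbb R^{m\times n}$ by giving each entry in block $(i,j)$ the component $s\mapsto\frac L4\theta f_{ij}(s/\theta)$, and each remaining entry the component $0$. Then $\tilde f$ satisfies Assumption 2.1. Its values and its slopes $\tilde\xi$ obey
$$\tilde f(\mathcal E(X))=\tfrac14L\delta\sqrt{pq}\,f_\psi(X),\qquad\tilde\xi(\mathcal E(X),\tau)=\tfrac14L\sqrt{pq}\;Q_1\,\xi(X,\tau/\theta)\,Q_2^\top .$$

The matrices $Q_1$ and $Q_2$ have orthonormal columns, and $\xi\ne0$ along every run on $f_\psi$. So the extreme minimizers for $\tilde\xi$ are the images under $\mathcal E$ of those for $\xi$. By induction, every run on $\tilde f$ is the image of a run on $f_\psi$.

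Finally, the minimum of $\tilde f$ on the ball is at most $\tilde f(\mathcal E(X^*))=0$. Hence $N_{\tilde f}(\epsilon)\ge N_{f_\psi}(\epsilon')$, and (13) completes the proof. ∎

## Proof of Theorem 4.2

*Proof.* In both parts we specify an even continuous $\psi''$ and set $\psi(0)=\psi'(0)=0$. The function $\psi''$ will be integrable, so $\psi$ is Lipschitz and Assumption 2.1 holds.

(a) Let $\psi''(s)=\frac1{200}\exp(-\ln^2|s|)$ for $s\ne0$, and $\psi''(0)=0$. Then $\psi$ is admissible and $\psi''$ increases on $[0,1]$. For $t\le1/a$,
$$\tfrac18t^2\psi''(t/2)\le\psi(t)\le\tfrac12t^2\psi''(t),\qquad\psi'(at)\le at\,\psi''(at).$$
Given a small $\epsilon$, choose $t$ with $\psi(t)=\epsilon$ and put $\Lambda=\ln(1/t)$. These bounds give
$$\ln\frac1\epsilon=\Lambda^2+O(\Lambda),\qquad\ln\frac{t}{4\psi'(at)}\ge\Lambda^2-O(\Lambda)=\ln\frac1\epsilon-O\Big(\sqrt{\ln(1/\epsilon)}\Big).$$
Theorem 3.2 gives the claim.

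(b) For $j\ge1$, let $t_j=(4a)^{-j}$, and let $\varphi_j$ be a continuous probability density supported in $[t_j/4,t_j/2]$. Choose numbers $\gamma_j>0$ so small that
$$\gamma_{j+1}\le\gamma_j/2,\qquad\gamma_j\max\varphi_j\le2^{-j}/200,\qquad\omega(\epsilon)\le t_j^2/16\ \text{ for all }\epsilon\le\gamma_j .$$
Let $\psi''(s)=\sum_j\gamma_j\varphi_j(|s|)$. Then $\psi$ is admissible.

The densities with index below $j$ vanish on $[0,at_j]$, so $\psi'(at_j)\le2\gamma_j$. Also $\psi'\ge\gamma_j$ on $[t_j/2,t_j]$. Hence $\epsilon_j=\psi(t_j)$ satisfies $\gamma_jt_j/2\le\epsilon_j\le2\gamma_jt_j\le\gamma_j$. By Theorem 3.2,
$$N_{f_\psi}(\epsilon_j)\ge\frac{t_j}{8\epsilon_j\gamma_j}\ge\frac{t_j^2}{16\epsilon_j^2}\ge\frac{\omega(\epsilon_j)}{\epsilon_j^2}.\qquad∎$$

## Proof of Theorem 4.3

We write iterates and oracle outputs as vectors $x_k,s_k\in\mathbb R^d$, and assume $\min_{\mathcal D}f=0$. Only radii $\tau\le1$ will be used.

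Let $B=1+\max_{x\in\mathcal D}\|x\|_\infty$, and let $L>0$ be a Lipschitz constant of all components on $[-B,B]$. Outside this interval, continue each component affinely, with slope $-L$ on the left and $L$ on the right. This does not change the runs we use. So we may assume that the components are convex, $L$-Lipschitz and coercive.

Let $\mathcal X^*$ be the solution set, and let $x^*$ be a point in its relative interior. Let $F$ be the smallest face of $\mathcal D$ that contains $x^*$. Then $F$ is closed, $x^*$ lies in its relative interior, and $\mathcal X^*\subseteq F$ [Rockafellar, 1970, Section 18]. Put $V=\operatorname{span}(F-F)$, with orthogonal projector $P_V$.

We will show that most steps are nearly parallel to $V$, and then use a potential that ignores motion along $V$. Separability enters through the next lemma, a form of the bound on scaled projections in [Stewart, 1989].

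**Lemma A.4.** There is a constant $\chi$, depending only on $V$, such that every differentiable separable convex $g$ satisfies
$$\|\nabla g(x)-\nabla g(y)\|\le\chi\,\|P_V(\nabla g(x)-\nabla g(y))\|\quad\text{whenever }x-y\in V.$$

*Proof.* Vectors in $V$ have finitely many sign patterns. For each pattern, fix a representative in $V$ whose nonzero entries have absolute value at least $1$. Let $\chi$ bound the norms of these representatives.

Let $\zeta=\nabla g(x)-\nabla g(y)$, and let $v$ represent the pattern of $x-y$. The component derivatives are nondecreasing, so every nonzero $\zeta_i$ has the sign of $v_i$. Hence $\|\zeta\|\le\|\zeta\|_1\le\langle\zeta,v\rangle\le\chi\|P_V\zeta\|$. ∎

**Lemma A.5.** For every $M\ge1$ there is $\epsilon_0>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $x_0\in\mathcal D$ has $f(x_0)\le\epsilon$, then every run from $x_0$ with the constant parameters $\tau=\epsilon/(4dL)$ and $\alpha=M\epsilon^2$ reaches a value at most $\epsilon/2$ within $12/\alpha$ steps.

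*Proof.* The symbols $O$ and $o$ refer to $\epsilon\to0$ with $f$, $\mathcal D$ and $M$ fixed. They are uniform over starting points and oracle choices. We take $\epsilon$ small enough that $\alpha\le1/2$ and $\tau\le1$.

Put $g=f_\tau$, $\ell=L/\tau$ and $\eta=\ell\alpha D^2/2$. Then $\ell\alpha$ and $\eta$ are $O(\epsilon)$, and $f\le g\le f+\epsilon/8$ by (3). Let $\xi_k=\nabla g(x_k)$ and $G_k=\langle\xi_k,x_k-s_k\rangle\ge0$. Smoothness gives
$$g(x_{k+1})\le g(x_k)-\alpha G_k+\alpha\eta. \tag{14}$$
Convexity gives $G_k\ge g(x_k)-g(x^*)\ge g(x_k)-\epsilon/8$. With (14) and induction, this shows that $f(x_k)\le g(x_k)=O(\epsilon)$ for all $k$. By compactness,
$$\sup_k\operatorname{dist}(x_k,\mathcal X^*)=o(1). \tag{15}$$

As long as $G_k>\eta+\epsilon$, each step lowers $g$ by more than $\alpha\epsilon$. This can last for at most $9/(8\alpha)$ steps. We discard these initial steps and renumber, so that $G_0\le\eta+\epsilon$ and $g(x_0)\le9\epsilon/8$. Let $T=\lceil9/\alpha\rceil$, and write $\operatorname{avg}$ for the average over $0\le k<T$. Since $9/(8\alpha)+T\le12/\alpha$, it suffices to show that $\operatorname{avg}f(x_k)\le\epsilon/2$.

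*Step 1: $\operatorname{avg}G_k^2=O(\epsilon^2)$.* We compare iterates with one another, as in [Shamir and Zhang, 2013], and then argue as in Riesz's rising sun lemma.

For $i<j$ we have $x_j=(1-\beta)x_i+\beta y$ for some $y\in\mathcal D$ and $0\le\beta\le\alpha(j-i)$. So
$$g(x_i)-g(x_j)\le\langle\xi_i,x_i-x_j\rangle\le\alpha(j-i)G_i .$$
Summing (14) therefore gives
$$\sum_{i<k<j}(G_k-G_i)\le(j-i)\eta .$$

Fix $\theta\ge G_0$, and split $\{k<T:G_k>\theta\}$ into maximal intervals $\{i+1,\dots,j-1\}$. Each has $i\ge0$, $G_i\le\theta$ and $j-i\le2(j-i-1)$. Adding the last inequality over these intervals gives
$$\sum_{k<T}(G_k-\theta)_+\le2\eta\,\#\{k<T:G_k>\theta\}.$$
Integrate this over $\theta\ge G_0$, and then use it once more at $\theta=G_0$:
$$\tfrac12\sum_{k<T}(G_k-G_0)_+^2\le2\eta\sum_{k<T}(G_k-G_0)_+\le4\eta^2T .$$
Since $G_0=O(\epsilon)$, the claim follows.

*Step 2: $\operatorname{avg}\operatorname{dist}(s_k,F)^2=o(1)$.* The point $x_T$ is the barycenter of a probability measure $\nu$ on $x_0,s_0,\dots,s_{T-1}$. Each $s_k$ contributes mass at least $\alpha(1-\alpha)^T\ge e^{-20}/T$. So it is enough to show that $\int\operatorname{dist}(\cdot,F)^2\,d\nu=o(1)$.

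Suppose this fails along a sequence with $\epsilon\to0$, and pass to a weak limit of the measures. By (15), the barycenter of the limit lies in $\mathcal X^*\subseteq F$. The limit also gives positive mass to some closed ball disjoint from $F$. Its barycenter is then a convex combination of points of $\mathcal D$ in which a point outside $F$ has positive weight. This is impossible because $F$ is a face.

*Step 3: the potential.* Let $\bar g(x)=\min_{v\in V}g(x+v)$. The minimum is attained by coercivity.

We have $\bar g\ge0$ on $\mathcal D$. Indeed, for $x\in\mathcal D$, $v\in V$ and small $\beta>0$, the point
$$\beta(x+v)+(1-\beta)x^*=\beta x+(1-\beta)\Big(x^*+\frac\beta{1-\beta}v\Big)$$
lies in $\mathcal D$. So $f$ is nonnegative there, and convexity gives $g(x+v)\ge f(x+v)\ge0$.

Let $\bar x_k\in x_k+V$ attain $\bar g(x_k)$. Then $\bar\xi_k=\nabla g(\bar x_k)$ is orthogonal to $V$. Choose $\rho>0$ such that $x^*+v\in F$ for all $v\in V$ with $\|v\|\le\rho$. Then
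$$G_k\ge\langle\xi_k,x_k-x^*\rangle+\rho\|P_V\xi_k\|\ge-\epsilon/8+\rho\|P_V\xi_k\|,$$
and Lemma A.4 gives
$$\|\xi_k-\bar\xi_k\|\le(\chi/\rho)(G_k+\epsilon). \tag{16}$$

Let $s_k'\in F$ be nearest to $s_k$, let $x_k'\in\mathcal X^*$ be nearest to $x_k$, and put
$$z_k=(s_k-s_k')-(x_k-x_k').$$
By (15) and Step 2, $\operatorname{avg}\|z_k\|^2=o(1)$. Since $s_k'-x_k'\in V$, the point $\bar x_k+\alpha z_k$ lies in $x_{k+1}+V$. Hence
$$\bar g(x_{k+1})\le g(\bar x_k+\alpha z_k)\le\bar g(x_k)+\alpha\langle\bar\xi_k,z_k\rangle+\tfrac12\ell\alpha^2\|z_k\|^2 .$$
Optimality of $s_k$ and convexity of $g$ give
$$\langle\xi_k,z_k\rangle\le g(x_k')-g(x_k)\le\epsilon/8-f(x_k).$$
Combining the last two displays with (16),
$$f(x_k)\le\frac\epsilon8+\frac{\bar g(x_k)-\bar g(x_{k+1})}\alpha+\frac\chi\rho(G_k+\epsilon)\|z_k\|+\frac{\ell\alpha}2\|z_k\|^2 .$$

Now average over $k<T$. The second term telescopes to at most $g(x_0)/(\alpha T)\le\epsilon/8$. The third is $o(\epsilon)$ by Step 1 and the Cauchy-Schwarz inequality, and the fourth is also $o(\epsilon)$. Thus $\operatorname{avg}f(x_k)\le\epsilon/4+o(\epsilon)$, which is at most $\epsilon/2$ for small $\epsilon$. ∎

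*Proof (Theorem 4.3).* Fix $M\ge1$, and take $\epsilon_0\le dL$ as in Lemma A.5. By (4), accuracy $\epsilon_0$ is reached after a number of steps $C_M$ that does not depend on $\epsilon$. Apply Lemma A.5 successively at the levels $\epsilon_j=2^{-j}\epsilon_0$ that exceed $\epsilon$. This gives
$$N_f(\epsilon)\le C_M+\sum_{j:\,\epsilon_j>\epsilon}\frac{12}{M\epsilon_j^2}\le C_M+\frac{16}{M\epsilon^2}.$$
So $\limsup_{\epsilon\to0}\epsilon^2N_f(\epsilon)\le16/M$ for every $M$. ∎

## Proof of Theorem 4.4

*Proof.* The function $\psi(s)=\gamma s^2$ is admissible, and (7) gives $r\le4\gamma$ at every step. Step $0$ is bad by Lemma A.3, because $X^{(0)}_{55}=0<\tau^{(0)}$. At a good step $k\ge1$, the same lemma gives
$$\|u(X^{(k)})\|\le\frac{80\gamma\kappa}{k+1}=\frac{0.08}{k+1}.$$
If steps $k$ and $k+1$ were both good, then Lemma A.2 and (2) would give
$$\frac{0.2}{k+1}\le\frac{\alpha^{(k)}}5\le\alpha^{(k)}\|u(S^{(k)})\|\le\|u(X^{(k+1)})\|+\|u(X^{(k)})\|\le\frac{0.16}{k+1},$$
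which is false. So each good step directly follows a bad one.

For these step sizes, $W_0=0$ and $w_k=2(k+1)/(K(K+1))$. Hence $w_{k-1}\ge w_k/2$ for $k\ge1$, and the bad steps have total weight $b\ge1/3$. By (10) and $\|\Pi\|=\sqrt2$,
$$\|X^{(K)}-X^*\|\ge\frac1{1200\sqrt2}\ge\frac1{1700}.\qquad∎$$

## Proof of Corollary 4.5

*Proof.* The negative slope is still $2I+A-R$, now with $\phi=\phi_k$ and $R_{ij}=\psi'(\Delta_{ij})$. So (7) holds with $\tau$ replaced by $0$. Lemmas A.1 and A.2 and the derivation of (8) are unchanged.

At a good step, (8) and monotonicity give $|X_{12}|<X_{55}$. Concavity and $\phi(0)=0$ then give
$$14r\ge\phi(|X_{12}|)\ge\frac{|X_{12}|}{X_{55}}\,\phi(X_{55})\ge\frac{|X_{12}|}{4X_{55}}.$$
The same holds for $X_{34}$, so $\|u(X)\|\le80\,rX_{55}$, as in Lemma A.3.

The proof of Theorem 3.2 used the other conclusion of that lemma, $\tau\le4X_{55}$, only to bound $\tau$ in (7). It therefore applies with $\tau^{(k)}$ replaced by $0$. Theorem 4.2 follows from Theorem 3.2 as before. ∎
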